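\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Gradient Play with a Random Metric Converges\\ in Every Smooth Monotone Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient play is the learning rule in which each player of a game repeatedly takes a gradient step on its own loss. It is known to fail in monotone games, and the usual remedies add memory, extrapolation or anchoring. For two-player zero-sum games, it was recently found that step sizes alone, some of them negative, can restore convergence. We prove the same for any number of players, in every unconstrained monotone game that has an equilibrium and whose gradient field and Jacobian are Lipschitz. One explicit random schedule of coordinate-wise step sizes, which depends only on the dimension, makes the last iterate converge almost surely to a Nash equilibrium. For socially concave games, which include zero-sum networks, one step size per player suffices and the best squared residual after $K$ steps is $O(1/K)$. The construction comes from the random metric description of dropout: using a centered mask twice produces an extragradient term, together with a penalty that has no sign. The main step of the proof shows that independent random learning rates drive this penalty to zero.
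\end{abstract}

\section{Introduction}

The simplest way to learn in a game is for each player to follow its own gradient. If $F:\RR^d\to\RR^d$ stacks the players' gradients, this rule, called \emph{gradient play} or the \emph{forward method}, reads
\begin{equation}\label{eq:play}
z_{t+1}=z_t-\Gamma_tF(z_t),
\end{equation}
where $\Gamma_t$ is a diagonal matrix of step sizes. Under strict monotonicity conditions on $F$, gradient dynamics converge to a Nash equilibrium~\cite{rosen}. When $F$ is only monotone, the iteration with positive steps fails already for the bilinear zero-sum game. Convergent methods therefore change the update, by extrapolation~\cite{korpelevich}, optimism~\cite{popov,golowich,cai} or anchoring (see~\cite{sohrabi} for a recent example). All of them store more than the current action.

Shugart and Altschuler~\cite{shugart} showed that no such change is needed in two-player zero-sum games. There,~\eqref{eq:play} converges if the step sizes vary in time, differ between the players, and are sometimes negative. Their mechanism gives the two players steps of opposite signs, and it works because flipping the sign of one player transposes the Jacobian of a saddle field. Three players cannot have pairwise opposite signs, and a general monotone Jacobian has no such symmetry. To our knowledge, the following question has remained open, even for networks of bilinear zero-sum games:
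\begin{quote}
\emph{Can step sizes chosen in advance make gradient play converge in every smooth monotone game?}
\end{quote}

We answer it with an idea from the study of dropout by Chizat, Marion and Yesbay~\cite{chizat}. They show that in wide two-layer networks, dropout acts as a \emph{random metric}: the step of unit $i$ is multiplied by $1+\eta^i$, where $\eta$ is a centered mask. At second order, the interaction between units and the curvature of a single unit are then weighted by different moments of the steps, which need not be nonnegative~\cite[Section~4.2.2]{chizat}. They also trace the dropout penalty to the fact that one mask is used twice~\cite[Section~4.4]{chizat}. We borrow these observations, though not their infinite-width limit.

Split the variables into $n$ blocks and draw a mask that keeps exactly one of them. Any two entries of this mask are negatively correlated, which is a substitute for opposite signs. Take a step of size $\tau(1+\eta)$, and then a step of size $-\tau\eta$ with the same mask. If $J$ is the Jacobian of $F$ and $\Lambda$ its block-diagonal part, the resulting point $x_+$ satisfies
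\begin{equation}\label{eq:decomposition}
\E[x_+]=\underbrace{x-\tau F(x)+\tau^2J(x)F(x)}_{\text{extragradient step}}\;-\;\underbrace{n\tau^2\Lambda(x)F(x)}_{\text{penalty}}\;+\;O(\tau^3).
\end{equation}
The first part is stabilizing. The penalty is of the same order as the extragradient correction and has no sign, and we show in Section~\ref{sec:penalty} that it cannot be designed away. Controlling it is the main difficulty.

\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:main}) gives a positive answer.
\begin{itemize}
\item One random schedule, whose law depends only on $d$, yields almost sure convergence of the last iterate in every smooth monotone game with an equilibrium. We also obtain a rate that is uniform over games.
\item In socially concave games with $N$ players, one step size per player suffices, and the best squared residual after $K$ rounds is $O(N^4/K)$.
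\item If each coordinate has positive own curvature at some equilibrium, negative steps are unnecessary. Almost every choice of positive learning rates gives global convergence, although equal rates can fail.
\end{itemize}
Section~\ref{sec:discussion} discusses the role of each ingredient, and Section~\ref{sec:proofs} contains the proofs.

The main technical contribution is Proposition~\ref{prop:relax}. We give each coordinate an independent random learning rate, drawn once, and show that the gradient flow then drives $\Lambda F$ to zero on average, even when it does not drive $F$ to zero. The proof builds on two classical ideas. The first is that a contraction semigroup acts as an affine isometry on its limit sets~\cite{dafermos,bruck} (see~\cite{holding} for saddle dynamics). The second is that different rank-one perturbations of an operator have disjoint relevant spectra~\cite{donoghue,simon}. We need a quantitative version of the second idea for nonlinear flows.

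\section{Setup}

\paragraph{Monotone games.}
Player $i\in[1:N]$ chooses $x^i\in\RR^{d_i}$ and has a differentiable loss $\ell_i:\RR^d\to\RR$, where $d=\sum_id_i$ and $N\geq2$. We write $x^{-i}$ for the actions of the other players, and set $F=(F^1,\dots,F^N)$ with $F^i=\nabla_{x^i}\ell_i$. Norms are Euclidean for vectors and spectral for matrices.

\begin{assumption}[Smooth monotone game]\label{ass:game}
The field $F$ has a zero and is monotone, that is, $\langle x-z,F(x)-F(z)\rangle\geq0$ for all $x,z$. It is $L$-Lipschitz with $L>0$, and has an $M$-Lipschitz Jacobian $J$.
\end{assumption}

Monotonicity makes each $\ell_i$ convex in $x^i$, so the Nash equilibria are the zeros of $F$. Every $C^1$ vector field comes from a game with $d$ scalar players, obtained by integrating its $i$-th entry in the $i$-th variable. Our results thus also apply to monotone equations $F(x)=0$.

\paragraph{Rates and masks.}
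We partition the variables into $n$ \emph{blocks}, which are either the coordinates ($n=d$) or the players ($n=N$). Let $P_j$ be the orthogonal projection onto block $j$. Each block has a fixed \emph{rate} $a_j\in[1/2,1]$, and we set $D=\sum_ja_jP_j$. By \emph{random coordinate rates} we mean that the blocks are the coordinates and that the $a_j$ are independent and uniform on $[1/2,1]$.

Let $j_1,j_2,\dots$ be independent and uniform on $[1:n]$, and independent of $D$. The mask of round $k$ is $\eta_k^j=n\one_{\{j=j_k\}}-1$, or in matrix form $H_k=nP_{j_k}-I$. This is the centered dropout mask with keep rate $1/n$, conditioned on keeping one block. For any matrix $B$,
\begin{equation}\label{eq:moments}
\E[H_kB(I+H_k)]=n\sum_{j=1}^nP_jBP_j-B.
\end{equation}

\paragraph{Masked gradient play.}
Given a deterministic point $x_1$ and deterministic numbers $\tau_k>0$, round $k$ consists of two steps:
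\begin{equation}\label{eq:masked}
\left\{
\begin{aligned}
y_k&=x_k-\tau_kD(I+H_k)F(x_k),\\
x_{k+1}&=y_k+\tau_kDH_kF(y_k).
\end{aligned}\right.
\end{equation}
Up to the rates, the selected block first takes a step of size $n\tau_k$. It then takes a step of size $-(n-1)\tau_k$, while every other block takes a step of size $\tau_k$. The sequence $x_1,y_1,x_2,y_2,\dots$ is an instance of~\eqref{eq:play}, and all its step sizes can be drawn before play begins. Each player uses only its current action, its current gradient and the schedule.

\section{Main result: convergence to a Nash equilibrium}\label{sec:main}

\subsection{Notation}
We write $S(x)=\frac12(J(x)+J(x)^\top)$, which is positive semidefinite by monotonicity, and
\[
\Lambda(x)=\sum_{j=1}^nP_jJ(x)P_j,\qquad \pi(x)=\|\Lambda(x)F(x)\|.
\]
Thus $\pi$ measures the penalty in~\eqref{eq:decomposition}. The norm adapted to the rates is $\|x\|_D^2=\langle x,D^{-1}x\rangle$, and it satisfies $\|x\|\leq\|x\|_D\leq\sqrt2\|x\|$. We denote by $\Phi_t$ the flow of $\dot x=-DF(x)$. By monotonicity, $\Phi_t$ is nonexpansive for $\|\cdot\|_D$ when $t\geq0$.

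\subsection{Main result}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:game} hold, let $x_1$ be within distance $R>0$ of an equilibrium, and let $\delta\in(0,1)$.
\begin{enumerate}[label=(\Roman*)]
\item\label{case:all} \emph{(Last iterate in every game)} Run~\eqref{eq:masked} with random coordinate rates and $\tau_k=(k\log(k+1))^{-1/2}$. Then, almost surely, $x_k$ and $y_k$ converge to a common Nash equilibrium.

\item\label{case:rate} \emph{(Uniform rate)} There is $K_0=K_0(d,L,M,R,\delta)$ with the following property. For $K\geq K_0$, run~\eqref{eq:masked} with random coordinate rates and $\tau_k=K^{-1/2+1/(600d)}$. Then, with probability at least $1-\delta$,
\[
\min_{k\leq K}\|F(x_k)\|^2\leq\frac{12R^2}{\delta}\,K^{-1/(300d)}.
\]

\item\label{case:social} \emph{(Socially concave games)} Assume also that $\sum_i\ell_i$ is convex and that each $\ell_i$ is concave in $x^{-i}$. Run~\eqref{eq:masked} with the players as blocks, $D=I$ and $\tau_k=1/(16N^2\bar L)$, where $\bar L=L+2MR/\sqrt\delta$. Then, with probability at least $1-\delta$, $x_k$ converges to a Nash equilibrium and
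\[
\sum_{k\geq1}\|F(x_k)\|^2\leq\frac{2^{11}N^4\bar L^2R^2}{\delta}.
\]

\item\label{case:positive} \emph{(Positive steps)} Assume that, at some equilibrium, all diagonal entries of $J$ are positive. Take random coordinate rates and $\tau_k>0$ with $\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$. Then the unmasked iteration $x_{k+1}=x_k-\tau_kDF(x_k)$ converges almost surely to a Nash equilibrium.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. We make three remarks on the scope of the statement.
\begin{enumerate}
\item In case~\ref{case:all}, the schedule does not depend on $L$, $M$ or $R$. The set of equilibria may be unbounded and the Jacobian may be singular on it.
\item The class in case~\ref{case:social} is that of~\cite{evendar}, written for losses and with equal weights. It contains all networks in which each edge carries a convex--concave zero-sum game. For two-player zero-sum games, we claim no improvement over~\cite{shugart}.
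\item Cases~\ref{case:all},~\ref{case:rate} and~\ref{case:positive} use one step size per coordinate. When actions are vectors, we do not know whether one step size per player suffices in every monotone game. We do not claim that the rates are optimal, and the one in case~\ref{case:rate} is much slower than those of methods with memory~\cite{golowich,cai}.
\end{enumerate}

\section{Qualitative properties of the schedule}\label{sec:discussion}

\subsection{Opposite signs are necessary}\label{sec:signs}
The need for negative and unequal steps was pointed out in~\cite{shugart}. Here is a short argument that also covers random schedules. For $F(x)=(x^2,-x^1)$, a step with sizes $(\gamma^1,\gamma^2)$ is a linear map of determinant $1+\gamma^1\gamma^2$. If the two step sizes never have opposite signs, every product of these maps has determinant at least $1$. The iterates then cannot converge to $0$ from both basis vectors. In particular, the curvature assumption in case~\ref{case:positive} cannot simply be dropped.

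\subsection{The penalty cannot be removed}\label{sec:penalty}
One might look for a schedule that reproduces the extragradient step to second order, with no penalty. Take $F(x)=Jx$ and finitely many steps $\gamma^i=(\gamma^i_t)_t$ for each coordinate $i$, with $\sum_t\gamma_t^i=\tau$. The term of degree two in their composition is $(c\circ J)Jx$, where $\circ$ is the entrywise product and $c_{ij}=\sum_{s<t}\gamma_t^i\gamma_s^j$. Since $c_{ij}+c_{ji}=\tau^2-\langle\gamma^i,\gamma^j\rangle$, we have
\[
c_{ij}+c_{ji}-c_{ii}-c_{jj}=\tfrac12\|\gamma^i-\gamma^j\|^2 .
\]
For the extragradient step, all the $c_{ij}$ are equal. Achieving this, even in expectation, forces all coordinates to use the same steps, and such schedules fail by Section~\ref{sec:signs}.

\subsection{The role of the random rates}
Consider three scalar players, $s=(1,1,1)$ and $F(x)=s\times x+\langle s,x\rangle s$. This game is monotone, its only equilibrium is $0$, and $\Lambda=I$. With equal rates, the flow rotates the plane $s^\perp$ forever, and the penalty keeps a constant norm. Each player has positive curvature, but these curvatures cancel along the orbit. Proposition~\ref{prop:relax} shows that such cancellations do not survive a random choice of rates.

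A related effect was found by Wang and Chizat~\cite{wang}, who proved that partial curvature gives local convergence in generic min-max games. In case~\ref{case:positive}, the convergence is global and only the rates are generic.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofs}

We fix an equilibrium and translate it to the origin. The estimates of Sections~\ref{sec:prelim} and~\ref{sec:relax} hold for any such choice. We set
\[
G(x,z)=\langle x-z,F(x)-F(z)\rangle\geq0,\qquad g(x)=G(x,0),
\]
and write $\E_k$ for the expectation given $D,j_1,\dots,j_{k-1}$.

\subsection{Preliminaries}\label{sec:prelim}

The first lemma is the rigorous form of~\eqref{eq:decomposition}.

\begin{lemma}[One round]\label{lem:round}
If $\theta:=\tau_kn^2(L+M\|x_k\|)\leq1/16$, then~\eqref{eq:masked} satisfies
\[
\E_k\|x_{k+1}\|_D^2\leq\|x_k\|_D^2-\tau_kg(x_k)-\frac{\tau_k^2}{4}\|F(x_k)\|^2-2n\tau_k^2\langle x_k,D\Lambda(x_k)F(x_k)\rangle .
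\]
\end{lemma}

\begin{proof}
We drop the index $k$ and write $u=F(x)$, $J=J(x)$ and $\Lambda=\Lambda(x)$. Then $y-x=-n\tau DP_ju$ and
\begin{equation}\label{eq:w}
x_+=x-\tau Du+w,\qquad w=\tau DH(F(y)-u),\qquad\|w\|_D\leq n^2L\tau^2\|P_ju\|.
\end{equation}
Expanding the square gives
\[
\|x_+\|_D^2=\|x\|_D^2-2\tau g(x)+\tau^2\langle u,Du\rangle+2\langle x,D^{-1}w\rangle-2\tau\langle u,w\rangle+\|w\|_D^2 .
\]
Since $\E_k\|P_ju\|^2=\|u\|^2/n$ and $n\geq2$, the last two terms have expectation at most
\[
(2n^{3/2}L\tau^3+n^3L^2\tau^4)\|u\|^2\leq2\theta\tau^2\|u\|^2.
\]
Next, $F(y)-u$ differs from $-\tau J(I+H)Du$ by at most $\frac M2n^2\tau^2\|P_ju\|^2$. Using~\eqref{eq:moments}, $\|H\|\leq n$ and $\Lambda D=D\Lambda$, we get
\[
2\E_k\langle x,D^{-1}w\rangle\leq2\tau^2\langle x,JDu\rangle-2n\tau^2\langle x,D\Lambda u\rangle+\theta\tau^2\|u\|^2 .
\]
Finally, as in the analysis of the extragradient method, we use monotonicity at a look-ahead point:
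\[
0\leq g(x-2\tau Du)\leq g(x)-2\tau\langle x,JDu\rangle-2\tau\langle u,Du\rangle+(4L+2M\|x\|)\tau^2\|u\|^2 .
\]
Hence $2\tau^2\langle x,JDu\rangle\leq\tau g(x)-2\tau^2\langle u,Du\rangle+\theta\tau^2\|u\|^2$. Adding these bounds proves the claim, because $\langle u,Du\rangle\geq\frac12\|u\|^2$ and $4\theta\leq\frac14$.
\end{proof}

We call \emph{window} a set of rounds $k_0\leq k<k_1$. Given a window, we write
\[
t_k=\sum_{k_0\leq l<k}\tau_l,\qquad T=t_{k_1},\qquad Q=\sum_{k_0\leq l<k_1}\tau_l^2.
\]

\begin{lemma}[Comparison with the flow]\label{lem:flow}
Both the masked and the unmasked iterations satisfy
\begin{equation}\label{eq:growth}
\|x_{k+1}\|_D\leq(1+2n^2L^2\tau_k^2)\|x_k\|_D.
\end{equation}
Moreover, there is $C=C(n,L)$ such that, on any window with $Q\leq1$,
\begin{equation}\label{eq:track}
\|x_k-\Phi_t(x_{k_0})\|\leq C\sqrt Q\,\|x_{k_0}\|_D\qquad\text{for }k_0\leq k<k_1\text{ and }t\in[t_k,t_{k+1}].
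\end{equation}
\end{lemma}

\begin{proof}
The flow started at $x$ has speed at most $L\|x\|_D$. It follows that $\|x-\tau DF(x)-\Phi_\tau(x)\|_D\leq\frac12L^2\tau^2\|x\|_D$. Together with~\eqref{eq:w}, this gives
\[
\|x_{k+1}-\Phi_{\tau_k}(x_k)\|_D\leq2n^2L^2\tau_k^2\|x_k\|_D,
\]
which implies~\eqref{eq:growth}. The flow is nonexpansive, so these errors at most add up, and $\|x_k-\Phi_{t_k}(x_{k_0})\|_D\leq CQ\|x_{k_0}\|_D$. We conclude using the speed bound and $t-t_k\leq\tau_k\leq\sqrt Q$.
\end{proof}

We also use two standard facts. The first is the Robbins--Siegmund theorem~\cite{robbins}: if $V_k,b_k,e_k$ are nonnegative and adapted, $\E_kV_{k+1}\leq V_k-b_k+e_k$ and $\sum_ke_k<\infty$ almost surely, then almost surely $V_k$ converges and $\sum_kb_k<\infty$. The second is the usual last step of a Fej\'er argument (see~\cite{combettes}).

\begin{lemma}\label{lem:fejer}
Suppose that $(x_k)$ has a cluster point $\bar x$ in a set $E$, and that $\|x_k-z\|_D$ converges for every $z$ in a dense subset of $E$. Then $x_k\to\bar x$.
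\end{lemma}

\begin{proof}
For such a $z$, the limit is $\|\bar x-z\|_D$, so $\limsup_k\|x_k-\bar x\|_D\leq2\|\bar x-z\|_D$. Let $z\to\bar x$.
\end{proof}

\subsection{A relaxation result for random rates}\label{sec:relax}

In this section we take random coordinate rates, and subscripts on $F$ and $J$ denote entries. The starting point below may depend on the rates. This is needed because it will be an iterate of~\eqref{eq:masked}.

\begin{proposition}\label{prop:relax}
Let $\xi$ be a random vector, with arbitrary dependence on $D$, such that $\|\xi\|_D\leq\rho$ almost surely for a constant $\rho>0$. Then for all $T>0$,
\[
\frac1T\int_0^T\E\,\pi(\Phi_t(\xi))\dd t\leq C_dL^2\rho\left(\frac{\max\{1,M\rho/L\}}{LT}\right)^{1/(64d)},
\]
where $C_d$ depends only on $d$. If the diagonal entries of $J(0)$ are positive, then also $\frac1T\int_0^T\E\|F(\Phi_t(\xi))\|\dd t\to0$ as $T\to\infty$, uniformly over such $\xi$.
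\end{proposition}

The proof studies the signal $t\mapsto F_j(\Phi_t(\xi))$ as the single rate $a_j$ varies. Different values of $a_j$ give almost orthogonal signals. If $J_{jj}$ is not small, however, all these signals are close to one space of dimension $d$. Both statements can hold only if the signals are small.

\begin{proof}
Replacing $F$ by $F(\rho\,\cdot)/(L\rho)$ and $T$ by $LT$, we may assume that $L=\rho=1$ and that $J$ is $m$-Lipschitz, where $m\geq1$ is the maximum in the statement. Along the flow we then have $\|x\|\leq1$ and $\|F(x)\|\leq1$. The bound is trivial if $T<m$, so we assume $T\geq m$ and set
\[
W=(T/m)^{1/(8d)}\geq1,\qquad\varepsilon=(m/T)^{1/4}=W^{-2d}.
\]
In this proof, $C$ depends only on $d$.

\paragraph{Step 1: The flow is almost linear.}
Let $t_0$ be uniform on $[0,T]$ and independent of $(D,\xi)$, and let $X(t)=\Phi_{t_0+t}(\xi)$. Let $Z$ have the law of $X(0)$ and be independent of $(D,X)$. Along the flow, $g(x)=-\frac{\mathrm d}{\mathrm dt}\frac12\|x\|_D^2$ and $F(x)=-D^{-1}\dot x$. Integrating over $t_0$ gives, for every $t\geq0$,
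\[
\E\,g(X(t))\leq\frac1{2T},\qquad\|\E F(X(t))\|\leq\frac4T .
\]
By independence,
\[
\E\,G(X(t),Z)=\E\,g(X(t))+\E\,g(Z)-\langle\E X(t),\E F(Z)\rangle-\langle\E Z,\E F(X(t))\rangle\leq\frac9T .
\]
Let $A=J(0)$. Lemma~\ref{lem:rigid} below and Jensen's inequality now give, for every $t\geq0$,
\begin{equation}\label{eq:linear}
\E\|F(X(t))-AX(t)\|^2+\E\|S(0)X(t)\|^2+\E\|S(Z)(X(t)-Z)\|^2\leq C\varepsilon^2 .
\end{equation}

\paragraph{Step 2: Different rates give almost orthogonal signals.}
Fix $j\in[1:d]$, and let $\mathcal G$ be the $\sigma$-algebra generated by $Z$ and $(a_l)_{l\neq j}$. Let $(a_j',X')$ be a copy of $(a_j,X)$ that is conditionally independent given $\mathcal G$, and let $D'$ be $D$ with $a_j$ replaced by $a_j'$. Then $a_j$ and $a_j'$ are independent and uniform, $X'$ has the law of $X$, and $\dot X'=-D'F(X')$.

Write $\langle\cdot,\cdot\rangle_W$ and $|\cdot|_W$ for the inner product and norm of $L^2([0,W],\mathrm dt/W)$. The signals $f(t)=F_j(X(t))$ and $f'(t)=F_j(X'(t))$ have norm at most $1$. We compute
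\begin{align*}
\frac{\mathrm d}{\mathrm dt}\langle X,AX'\rangle&=-\langle DF(X),AX'\rangle-\langle A^\top X,D'F(X')\rangle\\
&=\langle F(X),(D'-D)F(X')\rangle+e(t)\;=\;(a_j'-a_j)f(t)f'(t)+e(t).
\end{align*}
Here $e(t)$ is the error made in replacing $AX'$ by $F(X')$, and $A^\top X=2S(0)X-AX$ by $-F(X)$. By~\eqref{eq:linear}, $\E|e(t)|\leq C\varepsilon$. Since $|\langle X,AX'\rangle|\leq1$, averaging over $[0,W]$ gives
\[
\E\big[|a_j'-a_j|\,|\langle f,f'\rangle_W|\big]\leq2/W+C\varepsilon\leq C/W .
\]
The event $|a_j'-a_j|\leq W^{-1/2}$ has probability at most $4W^{-1/2}$. Therefore
\begin{equation}\label{eq:orth}
\E|\langle f,f'\rangle_W|\leq CW^{-1/2}.
\end{equation}

\paragraph{Step 3: Curvature confines the signals.}
We work on the event $\mathcal B=\{J_{jj}(Z)\geq1/W\}$, which belongs to $\mathcal G$. Let $s$ be the $j$-th column of $S(Z)$, so that $\|s\|\leq1$ and $s_j\geq1/W$. Let $\iota:\RR^{d-1}\to\RR^d$ be the affine map that inserts a $j$-th coordinate in such a way that $\langle s,\iota(y)-Z\rangle=0$. Its linear part has norm at most $2W$.

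Let $Y$ be $X$ with its $j$-th coordinate removed. Then
\[
\|X-\iota(Y)\|=|\langle s,X-Z\rangle|/s_j\leq W\|S(Z)(X-Z)\|.
\]
Set $r=F(X)-A\iota(Y)$ and $\bar r=\big(\frac1W\int_0^W\|r(t)\|^2\dd t\big)^{1/2}$. By~\eqref{eq:linear}, $\E[\one_{\mathcal B}\bar r]\leq CW\varepsilon$. Moreover,
\begin{equation}\label{eq:reduced}
\dot Y_l=-a_l\,(A\iota(Y))_l-a_lr_l,\qquad l\neq j .
\end{equation}
Without the term in $r$, this is an affine equation whose coefficients are $\mathcal G$-measurable: the rate $a_j$ has been eliminated. As $\bar Y$ ranges over its solutions, the functions $t\mapsto(A\iota(\bar Y(t)))_j$ form an affine space of dimension at most $d-1$. Their span $\mathcal V$ is $\mathcal G$-measurable and has dimension at most $d$.

We apply Lemma~\ref{lem:shadow} to the linear part and the forcing term of~\eqref{eq:reduced}, and subtract the resulting function from $Y$. This gives a solution $\bar Y$ of the unforced equation with $\sup_{[0,W]}\|Y-\bar Y\|\leq CW^{2d-3}\bar r$. Since $f=(A\iota(Y))_j+r_j$, the orthogonal projection $p$ of $f$ onto $\mathcal V$ satisfies $|f-p|_W\leq CW^{2d-2}\bar r$. Hence
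\begin{equation}\label{eq:confined}
\E\big[\one_{\mathcal B}|f-p|_W\big]\leq CW^{2d-1}\varepsilon=C/W .
\end{equation}

\paragraph{Step 4: Counting dimensions.}
On $\mathcal B$, let $p'$ be the projection of $f'$ onto $\mathcal V$, and let $\Sigma=\E[p\otimes p\mid\mathcal G]$. This operator is positive semidefinite with rank at most $d$. Since $p$ and $p'$ are conditionally independent with the same law,
\[
\E\big[|p|_W^2\mid\mathcal G\big]^2=(\tr\Sigma)^2\leq d\tr(\Sigma^2)=d\,\E\big[\langle p,p'\rangle_W^2\mid\mathcal G\big].
\]
We have $\langle p,p'\rangle_W^2\leq|\langle p,f'\rangle_W|\leq|\langle f,f'\rangle_W|+|f-p|_W$. So~\eqref{eq:orth},~\eqref{eq:confined} and Jensen's inequality give $\E[\one_{\mathcal B}|p|_W^2]\leq CW^{-1/4}$. As $|f|_W^2\leq|p|_W^2+|f-p|_W$, the same bound holds for $\E[\one_{\mathcal B}|f|_W^2]$.

The event $\mathcal B$ is independent of $f$. Also, since $t_0$ is uniform, $|\E f(t)^2-\E f(0)^2|\leq t/T\leq1/W$ for $t\leq W$. We obtain
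\begin{equation}\label{eq:product}
\P(\mathcal B)\;\E\big[F_j(X(0))^2\big]\leq CW^{-1/4}.
\end{equation}
Recall that $Z$ and $X(0)$ have the same law and that $0\leq J_{jj}\leq1$. By the Cauchy--Schwarz inequality,
\[
\E|J_{jj}(Z)F_j(Z)|\leq\frac1W+\Big(\P(\mathcal B)\,\E\big[F_j(Z)^2\big]\Big)^{1/2}\leq CW^{-1/8}=C(m/T)^{1/(64d)}.
\]
Summing over $j$ proves the first claim.

For the second claim, note that~\eqref{eq:linear} remains true if $Z$ is replaced by the constant $0$. So does the derivation of~\eqref{eq:product}, which uses only~\eqref{eq:linear} and the independence of $Z$. With this choice, $\P(\mathcal B)=1$ for $T$ large enough, and~\eqref{eq:product} gives the claim.
\end{proof}

\begin{corollary}\label{cor:window}
Consider~\eqref{eq:masked} with random coordinate rates, a window with $Q\leq1$, and an event $\mathcal A$ on which $\|x_{k_0}\|_D\leq\rho$. There is $C=C(d,L,M)$ such that
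\[
\sum_{k_0\leq k<k_1}\tau_k\,\E[\one_{\mathcal A}\pi(x_k)]\leq C(1+\rho)^2\,T\,\big(T^{-1/(64d)}+\sqrt Q\big).
\]
\end{corollary}

\begin{proof}
On the centered ball of radius $b$, the function $\pi$ is $(L^2+MLb)$-Lipschitz. By Lemma~\ref{lem:flow}, on $\mathcal A$ we thus have $\pi(x_k)\leq\pi(\Phi_t(x_{k_0}))+C(1+\rho)^2\sqrt Q$ for $t\in[t_k,t_{k+1}]$. Integrate over $t$ and apply Proposition~\ref{prop:relax} to $\xi=\one_{\mathcal A}x_{k_0}$.
\end{proof}

\subsection{Case~\ref{case:all}: convergence of the last iterate}

The sum $\sum_{l\leq k}\tau_l^2$ diverges and is $O(\log\log k)$. By~\eqref{eq:growth}, there is a deterministic nondecreasing sequence $R_k=k^{o(1)}$ with $\|x_k\|_D\leq R_k$. Lemma~\ref{lem:round} therefore applies for all $k$ beyond a deterministic index, and gives
\begin{equation}\label{eq:quasi}
\E_k\|x_{k+1}\|_D^2\leq\|x_k\|_D^2-\frac{\tau_k^2}4\|F(x_k)\|^2+e_k,\qquad e_k=2d\,\tau_k^2R_k\,\pi(x_k).
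\end{equation}

Split the rounds into consecutive windows with $k_1=k_0+\lceil k_0^{3/4}\rceil$. On such a window, $T=k_0^{1/4+o(1)}$, $Q=k_0^{-1/4+o(1)}$ and $\tau_k\leq k_0^{-1/2+o(1)}$. For $k_0$ large enough, Corollary~\ref{cor:window} with $\rho=R_{k_0}$ yields
\[
\sum_{k_0\leq k<k_1}\E e_k\leq k_0^{-1/4-1/(256d)+o(1)}\leq\sum_{k_0\leq k<k_1}k^{-1-1/(300d)} .
\]
Hence $\sum_ke_k<\infty$ almost surely. By the Robbins--Siegmund theorem applied to~\eqref{eq:quasi}, almost surely $\|x_k\|_D$ converges and $\sum_k\tau_k^2\|F(x_k)\|^2<\infty$. Since $\sum_k\tau_k^2=\infty$, the bounded sequence $(x_k)$ has a cluster point that is an equilibrium.

The equilibrium placed at the origin was arbitrary. So, almost surely, $\|x_k-z\|_D$ converges for every $z$ in a countable dense set of equilibria. Lemma~\ref{lem:fejer} shows that $x_k$ converges to an equilibrium. Finally, $\|y_k-x_k\|\leq d\tau_k\|F(x_k)\|\to0$.\qed

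\subsection{Case~\ref{case:rate}: the uniform rate}

Choose the origin so that $\|x_1\|\leq R$. Write $\tau$ for the constant step, so that $K\tau^2=K^{1/(300d)}$. Let $\rho^2=3R^2/\delta$, let $\kappa$ be the first $k$ with $\|x_k\|_D>\rho$, and set
\[
U=\|x_{\kappa\wedge(K+1)}\|_D^2+\frac{\tau^2}4\sum_{k<\kappa\wedge(K+1)}\|F(x_k)\|^2 .
\]
For $K$ large enough, Lemma~\ref{lem:round} applies whenever $k<\kappa$. Therefore
\[
\E U\leq2R^2+2d\rho\,\tau^2\sum_{k\leq K}\E\big[\one_{\{k<\kappa\}}\pi(x_k)\big].
\]

Cover $[1:K]$ by consecutive windows of length $\lceil\tau^{-3/2}\rceil\leq K$, which contain at most $2K$ rounds in total. Each has $T\geq\tau^{-1/2}$ and $Q\leq2\tau^{1/2}$. We apply Corollary~\ref{cor:window} to each of them, with $\mathcal A=\{k_0<\kappa\}$. Since $\tau^{1/(128d)}\leq K^{-1/(260d)}$, we get
\[
\E U\leq2R^2+CK\tau^2\,\tau^{1/(128d)}\leq2R^2+CK^{1/(300d)-1/(260d)},
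\]
where $C$ depends only on $d,L,M,\rho$. This is at most $3R^2$ for $K\geq K_0$. By Markov's inequality, $U\leq\rho^2$ with probability at least $1-\delta$. On that event, $\kappa>K+1$ and $\min_{k\leq K}\|F(x_k)\|^2\leq4\rho^2/(K\tau^2)$, which is the claim.\qed

\subsection{Case~\ref{case:social}: socially concave games}

In these games the penalty can be bounded pointwise, so Proposition~\ref{prop:relax} is not needed.

\paragraph{Bound on the penalty.}
The function $\Psi(x)=\sum_i\big(\ell_i(x)-\ell_i(0,x^{-i})\big)$ is convex, with $\Psi(0)=0$ and $\nabla\Psi(0)=F(0)=0$. Hence $\Psi\geq0$. Let
\[
b_i(x)=\ell_i(0,x^{-i})-\ell_i(x)+\langle F^i(x),x^i\rangle .
\]
Then $b_i\geq0$ by convexity in $x^i$, and $\sum_ib_i=g-\Psi\leq g$.

The gradient of $b_i$ in $x^i$ is the $i$-th block of $\Lambda(x)^\top x$. When $x^i$ is moved by $v$, this gradient changes by at most $(L+M\|x\|)\|v\|$. A gradient step of size $1/(L+M\|x\|)$ on the nonnegative function $b_i$ thus shows that $\|\nabla_{x^i}b_i(x)\|^2\leq2(L+M\|x\|)b_i(x)$. Summing over $i$,
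\[
\|\Lambda(x)^\top x\|^2\leq2(L+M\|x\|)\,g(x).
\]
With $\theta\leq1/16$ as in Lemma~\ref{lem:round}, it follows that
\[
2N\tau^2|\langle x,\Lambda(x)F(x)\rangle|\leq\frac{\tau^2}8\|F(x)\|^2+8N^2\tau^2\|\Lambda(x)^\top x\|^2\leq\frac{\tau^2}8\|F(x)\|^2+\tau g(x).
\]
Set $\rho=R/\sqrt\delta$. By Lemma~\ref{lem:round} and the choice of $\tau$, every equilibrium $z$ satisfies
\begin{equation}\label{eq:social}
\E_k\|x_{k+1}-z\|^2\leq\|x_k-z\|^2-\frac{\tau^2}8\|F(x_k)\|^2\qquad\text{whenever }\|x_k-z\|\leq2\rho .
\end{equation}

\paragraph{Conclusion.}
Choose the origin so that $\|x_1\|\leq R$, and let $\kappa$ be the first $k$ with $\|x_k\|>\rho$. By~\eqref{eq:social},
\[
U_k=\|x_{k\wedge\kappa}\|^2+\frac{\tau^2}8\sum_{l<k\wedge\kappa}\|F(x_l)\|^2
\]
is a nonnegative supermartingale with $U_1\leq R^2$. By the maximal inequality, $\sup_kU_k\leq\rho^2$ with probability at least $1-\delta$. On that event, $\kappa=\infty$ and $\sum_k\|F(x_k)\|^2\leq8\rho^2/\tau^2$, which is the stated bound. All cluster points of $(x_k)$ then lie in the set $E$ of equilibria of norm at most $\rho$.

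For each $z\in E$, the process $\|x_{k\wedge\kappa}-z\|^2$ is also a nonnegative supermartingale by~\eqref{eq:social}, so it converges almost surely. We conclude by applying Lemma~\ref{lem:fejer} with a countable dense subset of $E$.\qed

\subsection{Case~\ref{case:positive}: positive steps}

By~\eqref{eq:growth} and $\sum_k\tau_k^2<\infty$, the sequence $\|x_k-z\|_D$ converges for every equilibrium $z$, and it is bounded by a deterministic constant. Place at the origin the equilibrium at which the diagonal of $J$ is positive. Since $\sum_k\tau_k=\infty$, there are windows with $k_0\to\infty$ and $T\to\infty$, and along them $Q\to0$. By~\eqref{eq:track} and the second claim of Proposition~\ref{prop:relax},
\[
\frac1T\sum_{k_0\leq k<k_1}\tau_k\,\E\|F(x_k)\|\longrightarrow0 .
\]
Thus $\liminf_k\E\|F(x_k)\|=0$, and Fatou's lemma gives $\liminf_k\|F(x_k)\|=0$ almost surely. So $(x_k)$ has a cluster point that is an equilibrium, and Lemma~\ref{lem:fejer} applies.\qed

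\subsection{Auxiliary lemmas}

The second bound in the next lemma is an analogue of Bruck's estimate for nonexpansive maps~\cite{bruck}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $F$ be monotone and $1$-Lipschitz with $F(0)=0$, and let its Jacobian be $m$-Lipschitz with $m\geq1$. For $\|x\|,\|z\|\leq1$,
\[
\|S(z)(x-z)\|\leq2\,(mG(x,z))^{1/4},\qquad\|F(x)-J(0)x\|\leq3\,(mg(x))^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $v=x-z$ and $\psi(t)=\langle v,S(z+tv)v\rangle$. This function is nonnegative and $8m$-Lipschitz, and $\psi(0)\leq4\leq8m$. Hence $G(x,z)=\int_0^1\psi\geq\psi(0)^2/(16m)$. The first bound follows because $\|S(z)v\|^2\leq\psi(0)$.

For the second bound, let $t\in(0,1]$, $e=F(tx)-tF(x)$, $w=-e/2$ and $y=tx+w$. Then
\begin{align*}
0\leq(1-t)G(y,0)+tG(y,x)&=\langle F(y)-tF(x),w\rangle+t(1-t)g(x)\\
&\leq\langle e,w\rangle+\|w\|^2+tg(x)=-\tfrac14\|e\|^2+tg(x).
\end{align*}
Since $\|F(tx)-tJ(0)x\|\leq mt^2/2$, we obtain $\|F(x)-J(0)x\|\leq2\sqrt{g(x)/t}+mt/2$. Take $t=(g(x)/m^2)^{1/3}\leq1$, or let $t\to0$ if $g(x)=0$.
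\end{proof}

\begin{lemma}[Small solutions of forced equations]\label{lem:shadow}
Let $W\geq1$, let $B\in\RR^{q\times q}$ with $\|B\|\leq2W$, and let $h:[0,W]\to\RR^q$ be continuous. Then $\dot v=Bv+h$ has a solution on $[0,W]$ with
\[
\sup_{[0,W]}\|v\|\leq q\,(3W^2)^{q-1}\int_0^W\|h(t)\|\dd t .
\]
\end{lemma}

\begin{proof}
It is enough to find a complex solution and take its real part. After a unitary change of basis, we may therefore assume that $B$ is upper triangular. We solve for $v_q,\dots,v_1$ in this order, imposing $v_i(0)=0$ if $\operatorname{Re}B_{ii}\leq0$ and $v_i(W)=0$ otherwise. In both cases, the exponential in the variation of constants formula has modulus at most $1$. Hence
\[
\sup|v_i|\leq\int_0^W\|h(t)\|\dd t+2W^2\sum_{l>i}\sup|v_l|.
\]
By induction, $\sum_i\sup|v_i|\leq\sum_{l=0}^{q-1}(1+2W^2)^l\int_0^W\|h(t)\|\dd t$, which implies the claim.
\end{proof}

\end{document}
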